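# The Class Separation Required by the Multiverse Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiverse loss trains $m$ softmax classifiers on one representation and requires their weight vectors to be orthogonal for each class. We determine how much class separation this requirement can force. The classes are balls of diameter one in $\mathbb R^d$, with $2\le m\le d$, and the classifiers have biases and unrestricted norms. A single classifier succeeds whenever the class means are more than $1$ apart. We prove that for $m$ orthogonal classifiers the worst-case threshold is exactly $\sqrt m$. If the means lie in a subspace of codimension $k$, where $1\le k<m$, the threshold is between $\frac14(m-k)^{1/4}$ and $(m-k+1)^{1/4}$. For Gaussian classes with a shared covariance, in the low-noise limit, orthogonality in the within-class metric divides the exponent of the optimal loss by at most $m$, and this factor is sharp.

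## 1. Introduction

A representation learned by classification is often reused on classes that were never seen in training. In face verification, for example, a network is trained to name a fixed list of people and is then asked whether two new images show the same person. Methods such as Joint Bayesian [4] answer this question by comparing the variation between classes with the variation within them. It is therefore useful to know how much separation between classes a training loss demands.

The cross entropy loss demands little. If the classes are disjoint balls of equal size, it can be driven to zero however narrow the gaps are. Littwin and Wolf [8] proposed the multiverse loss, which sums the cross entropies of $m$ classifiers, or heads, that are orthogonal class by class. They observed larger Fisher ratios and better transfer. Their theory bounds the loss from above through the $m-1$ smallest eigenvalues of the kernel matrix. It also bounds the Fisher spectrum from below, provided that the heads already have large Fisher ratios. This leaves open whether orthogonality itself can force the classes apart, and by how much.

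We answer this question in the worst case over the class means. Let the classes be balls of diameter one in $\mathbb R^d$, with means at distance at least $\delta$ from each other. Let $2\le m\le d$, and allow arbitrary biases and weight norms. We show the following.

(i) If $\delta>\sqrt m$, then $m$ orthogonal heads can all classify perfectly, whatever the number of classes (Thm. 1). This holds even for $m=d$, although the representation has full rank.

(ii) For every $\delta<\sqrt m$ there are means for which this is impossible (Thm. 3).

(iii) If the Fisher spectrum has $k$ zeros, where $1\le k<m$, the worst-case threshold is of order $(m-k)^{1/4}$ (Thms. 4 and 5). A single direction that carries only noise thus changes the growth rate from $m^{1/2}$ to $m^{1/4}$.

The same thresholds determine the worst-case low-noise behavior of the loss on Gaussian classes (Thm. 6).

All of the results concern a fixed representation. The examples in (ii) have very many classes, and near the threshold $\sqrt m$ exponentially many in $d$ are necessary (Thm. 2).

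## 2. Related work

The closest work is [8], whose theorems we cite by their arXiv numbers. Its Thm. 2 treats a full-rank representation with more classes than dimensions, and shows that two orthogonal minimizers of the cross entropy must satisfy a quadratic constraint. Its Thms. 3 and 4 construct orthogonal heads by moving one minimizer along directions of small variance. These arguments start from a minimizer, which does not exist for separable data. In our setting each head may choose its own decision boundaries, and a lower bound must exclude all such choices.

Thm. 6 of [8] states that $m$ classifiers that are orthogonal in the within-class metric, and have Fisher ratios at least $\theta$, make the Fisher spectrum sum to at least $\sqrt m\,\theta$. We assume nothing about the Fisher ratios of the heads.

A later paper of Littwin and Wolf [9] shows that a bound on the Rademacher complexity decreases by a factor of $\sqrt m$ in multiverse networks. That factor concerns generalization, whereas ours concerns whether correct heads exist at all. Malkiel and Wolf [10] start training with $m=d$ heads and remove those that perform poorly, so large values of $m$ do occur in practice. For a single head, the classification of balls was studied by Chung, Lee and Sompolinsky [6], and optimal class arrangements are studied in work on neural collapse, e.g. [1]. We know of no earlier separation threshold for orthogonal heads.

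Several of our tools are borrowed. The inequality of Lemma 1 is a discrete relative of the condition that defines $\delta$-monotone maps [7]. The matrix estimate in Thm. 1 is an instance of the Kantorovich inequality. Lemma 6 combines Siegel's mean value theorem [12] with the discrete Gaussian method of Banaszczyk [3] and of Micciancio and Regev [11]. The reduction to eigenvectors of translations in Thm. 5 is in the spirit of Choquet and Deny [5].

## 3. Preliminaries and notation

| Symbol | Meaning |
|---|---|
| $d,\ c,\ m$ | Dimension, number of classes, number of heads ($2\le m\le d$) |
| $X$ | The finite set of class means, which also indexes the classes |
| $f^r(x),\ b^r(x)$ | Weight vector and bias of class $x$ in head $r$ |
| $B(x,R)$ | Closed Euclidean ball |
| $P,\ \Pi$ | A subspace containing $X$, and the orthogonal projection onto it |
| $k$ | Codimension of $P$, with $0\le k<d$ |
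| $S_b,\ S_w$ | Between-class and within-class covariance matrices |
| $\tau(m,d,k)$ | The separation threshold defined below |

*Table 1. Notation.*

A head $(f,b)$ gives class $x$ the logit $\langle f(x),z\rangle+b(x)$ at the input $z\in\mathbb R^d$. A family of $m$ heads is *orthogonal* if
$$\langle f^r(x),f^s(x)\rangle=0\qquad\text{for all }x\in X\text{ and }r\ne s .$$
Zero weights are allowed. The multiverse loss is the sum of the $m$ cross entropy losses under this constraint. A second version in [8], called $S_w$-orthogonality, requires $f^r(x)^\top S_wf^s(x)=0$. For invertible $S_w$, it reduces to the first version under $z\mapsto S_w^{-1/2}z$ and $f\mapsto S_w^{1/2}f$.

A head *separates* $X$ if, for every $x\in X$, class $x$ has the strictly largest logit throughout $B(x,\frac12)$. The set $X$ is *$m$-separable* if there are $m$ orthogonal heads that each separate it. This property passes to subsets and, by a change of biases, to translates. Each head may also be multiplied by its own positive constant.

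The link to the loss is direct. If $X$ is $m$-separable and every sample lies in the ball of its class, then scaling up the heads sends the multiverse loss to zero. Suppose instead that $X$ is not $m$-separable and that the convex hull of the samples of each class contains its ball. Then some head fails to rank some sample's class strictly first, so the total loss is at least $\log2$.

Call $X$ *$\delta$-spaced* if its points are at distance at least $\delta$ from each other. Consider the statement

$$(A_\delta)\qquad\text{every finite $\delta$-spaced subset of $P$ is $m$-separable.}$$

If it holds for $\delta$, it holds for all larger values. We define
$$\tau(m,d,k)=\inf\{\delta>0:\ (A_\delta)\text{ holds}\}.$$

**Lemma 1.** *If a head separates $X$, then for all distinct $x,y\in X$,*
$$\langle f(x)-f(y),\,x-y\rangle>|f(x)-f(y)|. \tag{1}$$

*Proof.* The difference $h$ of the two logits is affine, with gradient $\Delta=f(x)-f(y)$. It is positive on $B(x,\frac12)$ and negative on $B(y,\frac12)$. Hence $h(x)>|\Delta|/2$ and $h(y)<-|\Delta|/2$. Subtracting gives (1). ∎

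In particular $|x-y|>1$, so $\tau(m,d,k)\ge1$. A single head needs nothing more, as the nearest-mean rule shows.

## 4. Properties of separating heads

### 4.1. Sufficient separation

Adding one vector to all the weights of a head does not change its predictions [8, Lemma 1]. We may therefore place the weights of head $r$ near a fixed unit vector $e_r$. To first order, the orthogonality constraint then becomes linear.

**Lemma 2.** *Let $e_1,\dots,e_m$ be orthonormal. Let $H_r:P\to\mathbb R^d$ be linear maps such that $\langle H_ru,v\rangle=\langle H_rv,u\rangle$ for $u,v\in P$, and*
$$\langle H_ru,e_s\rangle+\langle H_su,e_r\rangle=0\qquad(u\in P,\ r\ne s). \tag{2}$$
*Let $X\subset P$ be finite and $\delta$-spaced, and let $0<\rho<\delta$. Suppose that*
$$0<|H_ru|\le\rho\,\langle H_ru,u\rangle \tag{3}$$
*for every $r$ and every $u=(x-y)/|x-y|$ with distinct $x,y\in X$. Then $X$ is $m$-separable.*

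*Proof.* Let $t>0$ be small. By (2), the vectors $e_r+tH_rx$, $r=1,\dots,m$, have pairwise inner products $O(t^2)$. The Gram–Schmidt process without normalization turns them into orthogonal vectors
$$f^r(x)=e_r+tH_rx+O(t^2).$$
Set $b^r(x)=-\frac t2\langle H_rx,x\rangle$.

Let $v=x-y$ and $|w|\le\frac12$. By the symmetry of $H_r$, the logit of $x$ minus the logit of $y$ at the input $x+w$ is
$$t\left(\tfrac12\langle H_rv,v\rangle+\langle H_rv,w\rangle\right)+O(t^2)\ \ge\ \tfrac t2\left(\tfrac\delta\rho-1\right)|H_rv|-O(t^2).$$
The error is uniform in $w$, and $X$ is finite. So all these differences are positive for small $t$. ∎

From now on we write $u_r=\langle u,e_r\rangle$.

**Theorem 1.** *If $\delta>\sqrt m$, then every finite $\delta$-spaced set in $\mathbb R^d$ is $m$-separable.*

*Proof.* Take any orthonormal $e_1,\dots,e_m$, let $a=e_1+\dots+e_m$, and define the symmetric matrices
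$$H_r=I-ae_r^\top-e_ra^\top+\alpha\,e_re_r^\top . \tag{4}$$
For $s\ne r$ we have $\langle H_ru,e_s\rangle=u_s-u_r$, so (2) holds for every $\alpha$.

Choose $\alpha=2m$. The plane with orthonormal basis $e_r$, $(a-e_r)/\sqrt{m-1}$ is invariant under $H_r$, which acts on it by
$$\begin{pmatrix}2m-1&-\sqrt{m-1}\\-\sqrt{m-1}&1\end{pmatrix}.$$
This matrix has trace $2m$ and determinant $m$. On the orthogonal complement of the plane, $H_r$ is the identity. Hence $H_r^2-2mH_r+mI$ vanishes on the plane and equals $(1-m)I$ on its complement. For a unit vector $u$ it follows that
$$2m\langle H_ru,u\rangle\ge|H_ru|^2+m\ge2\sqrt m\,|H_ru| .$$
The first inequality also shows that $H_ru\neq0$. So (3) holds with $\rho=\sqrt m$. ∎

Thus, above this separation, the multiverse loss has infimum zero with no loss of rank. A smaller separation suffices when the number of classes is moderate.

**Theorem 2.** *A $\delta$-spaced set of $c\ge2$ points in $\mathbb R^d$ is $m$-separable if*
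$$\delta>1+8A,\qquad\text{where}\quad A=\sqrt{\frac{2m\log\big((m+1)c^2\big)}{d}}.$$

*Proof.* Choose the frame $e_1,\dots,e_m$ uniformly at random. Each $e_r$, and also $a/\sqrt m$, is a uniform unit vector. A uniform unit vector $e$ satisfies $\Pr(|\langle u,e\rangle|>\theta)\le2\exp(-d\theta^2/2)$ for every unit $u$ [2, Lemma 2.2]. Take $\theta=A/\sqrt m$ and a union bound over the $m+1$ vectors and the $\binom c2$ pairs of means. This gives a frame such that, for every direction $u$ between two means,
$$|u_r|\le A/\sqrt m\ \text{ for all }r,\qquad|\langle u,a\rangle|\le A.$$
For $\alpha>0$, the matrices (4) then satisfy
$$\langle H_ru,u\rangle\ge1-2A|u_r|+\alpha u_r^2,\qquad|H_ru|\le1+2A+\alpha|u_r| .$$

If $A\le\frac12$, take $\alpha=A$. Then $\langle H_ru,u\rangle\ge1-A$ and $|H_ru|\le1+3A$, and $(1+3A)/(1-A)\le1+8A$.

If $A>\frac12$, take $\alpha=4A^2$ and put $y=2A|u_r|$. Then $\langle H_ru,u\rangle\ge1-y+y^2\ge\max(\frac34,y)$ and $|H_ru|\le1+2A+2Ay$. The ratio of the two is at most $\frac43(1+2A)+2A\le1+8A$.

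In both cases Lemma 2 applies with $\rho=1+8A$. ∎

### 4.2. Necessary separation

We now show that the constant of Thm. 1 cannot be lowered. The reason is that the weights of a class single out a direction in which it can have no neighbor within distance $\sqrt m$.

**Lemma 3.** *Let $m$ orthogonal heads separate $X$, and let $x\in X$ have nonzero weights in all heads. Define the unit vector*
$$u(x)=\frac1{\sqrt m}\sum_{r=1}^m\frac{f^r(x)}{|f^r(x)|}.$$
*Then for every $y\in X\setminus\{x\}$ and every $t>0$,*
$$|y-x-t\,u(x)|+\frac t{\sqrt m}>1 . \tag{5}$$

*Proof.* Rescale the heads so that $|f^r(x)|=1$. Write $u=u(x)$, $v=y-x$ and $\Delta_r=f^r(y)-f^r(x)$. If (5) fails, then (1) gives
$$t\langle\Delta_r,u\rangle\ge\langle\Delta_r,v\rangle-|\Delta_r|\,|v-tu|>\big(1-|v-tu|\big)|\Delta_r|\ge\frac{t|\Delta_r|}{\sqrt m}.$$
Since $\langle f^r(x),u\rangle=1/\sqrt m$, we obtain
$$\langle f^r(y),u\rangle>\frac{1+|\Delta_r|}{\sqrt m}\ge\frac{|f^r(y)|}{\sqrt m}.$$
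So the $m$ orthogonal vectors $f^r(y)$ are nonzero, and each has squared cosine greater than $1/m$ with $u$. This contradicts Bessel's inequality. ∎

A class has only finitely many close neighbors, and $u(x)$ might avoid all of them. To prevent this, we find a large region in which $u(x)$ is almost constant.

**Lemma 4.** *Let $\varphi:P\to\mathbb R$ be convex and let $0<\eta<1$. Every ball of radius $R$ in $P$ contains a ball $B'$ of radius $\eta^2R/8$ with the following property. For some unit vector $\nu\in P$, every nonzero subgradient $g$ of $\varphi$ at a point of $B'$ satisfies $\big|g/|g|-\nu\big|\le\eta$.*

*Proof.* Let $z$ be the center of the ball, and put $\rho=R/2$ and $\kappa=\eta^2/4$. The maximum of $\varphi$ on $B(z,\rho)$ is attained at a boundary point $y_0=z+\rho\nu$. A subgradient $g_0$ at $y_0$ satisfies $\langle g_0,w-y_0\rangle\le0$ for all $w\in B(z,\rho)$, so it is a nonnegative multiple of $\nu$. Hence $\varphi\ge\varphi(y_0)$ on
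$$B'=B(y_0+\kappa\rho\nu,\ \kappa\rho)\subset B(z,R).$$

Let $g\ne0$ be a subgradient at $y\in B'$, and put $w=z+\rho g/|g|$. Since $|y-y_0|\le2\kappa\rho$,
$$0\ge\varphi(w)-\varphi(y)\ge\langle g,w-y\rangle\ge\rho|g|-\rho\langle g,\nu\rangle-2\kappa\rho|g| .$$
Therefore $\big|g/|g|-\nu\big|^2=2-2\langle g,\nu\rangle/|g|\le4\kappa=\eta^2$. ∎

**Lemma 5.** *Assume $(A_\delta)$. Let $Y\subset P$ be finite and $\delta$-spaced, and let $0<\eta<1$. Then there are $m$ orthogonal heads that separate $Y$, and unit vectors $\nu_1,\dots,\nu_m\in P$, such that for all $y\in Y$ and all $r$,*
$$\Pi f^r(y)\ne0,\qquad\left|\frac{\Pi f^r(y)}{|\Pi f^r(y)|}-\nu_r\right|\le\eta .$$

*Proof.* Place disjoint translates of $Y$ along a grid in $P$ that is coarse enough for their union to be $\delta$-spaced. For some $R_1$, every ball of radius $R_1$ in $P$ contains $m+1$ of the translates. Let $X$ be the part of the union that lies in $B(0,(8/\eta^2)^mR_1)$, and take $m$ orthogonal heads that separate $X$.

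Let $\varphi_r$ be the largest logit of head $r$, as a function on $P$. It is convex, and $\Pi f^r(x)$ is a subgradient at $x\in X$. Apply Lemma 4 to $\varphi_1,\dots,\varphi_m$ in turn. This gives a ball of radius $R_1$ on which its conclusion holds for all $m$ functions.

By (1), each $\Pi f^r$ is injective on $X$, so it vanishes at one point at most. One of the $m+1$ translates in the ball contains none of these points. Restrict the heads to that translate and move it back to $Y$. ∎

**Theorem 3.** *For every $0<\delta<\sqrt m$, some finite $\delta$-spaced set in $\mathbb R^d$ is not $m$-separable. Consequently,*
$$\tau(m,d,0)=\sqrt m .$$

*Proof.* Assume $(A_\delta)$ with $P=\mathbb R^d$, and choose $\eta\in(0,1)$ such that
$$\delta(2\sqrt m+1)\eta+\delta/\sqrt m\le1 .$$
Let $\Omega$ be a finite $\eta$-net of the unit sphere. For each $\omega\in\Omega$ take a pair of points $y_\omega$ and $y_\omega+\delta\omega$. Place the pairs far apart, so that their union $Y$ is $\delta$-spaced.

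The heads given by Lemma 5 satisfy $|u(y)-u(y')|\le2\sqrt m\,\eta$ for all $y,y'\in Y$. Fix $y_0\in Y$ and choose $\omega\in\Omega$ within $\eta$ of $u(y_0)$. Then $|\omega-u(y_\omega)|\le(2\sqrt m+1)\eta$. This contradicts (5) for $x=y_\omega$, $y=y_\omega+\delta\omega$ and $t=\delta$.

The matching upper bound is Thm. 1. ∎

## 5. Fisher spectrum properties

For invertible $S_w$, the Fisher spectrum consists of the eigenvalues of $S_w^{-1}S_b$. It has $k$ zeros exactly when the affine span of the means has codimension $k$. We first determine how these zeros affect the threshold, and then express the threshold in terms of Fisher ratios.

### 5.1. Zeros of the spectrum

The classes still have diameter one along $P^\perp$, so weights placed there do affect the logits. Even so, one such direction lowers the order of the threshold.

**Theorem 4.** *If $1\le k<m$, then $\tau(m,d,k)\le(m-k+1)^{1/4}$. If $m\le k<d$, then $\tau(m,d,k)=1$.*

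*Proof.* If $k\ge m$, apply Lemma 2 with $e_r\in P^\perp$, $H_ru=u$ and $\rho=1$.

Otherwise let $l=m-k+1\ge2$. Choose an orthonormal basis $\nu,e_{l+1},\dots,e_m$ of $P^\perp$. The space $P\oplus\mathbb R\nu$ has dimension at least $l$, so it contains orthonormal vectors $e_1,\dots,e_l$ whose sum is $a=\sqrt l\,\nu$. Let $a'=\sum_{s>l}e_s$, and fix $\lambda>0$ with $\lambda^2(k-1)\le\sqrt l-1$. For $u\in P$ define
$$H_ru=\begin{cases}u+u_r\big(\sqrt l\,e_r-a-\lambda a'\big),&r\le l,\\ \lambda u,&r>l.\end{cases}$$
These maps are symmetric on $P$, because $a,a'\in P^\perp$.

For $r\le l$ and $s\ne r$, the product $\langle H_ru,e_s\rangle$ equals $u_s-u_r$ if $s\le l$, and $-\lambda u_r$ if $s>l$. For $r>l$ it equals $\lambda u_s$, which is zero if $s>l$. Hence (2) holds.

For $r\le l$ and a unit vector $u\in P$,
$$\langle H_ru,u\rangle=1+\sqrt l\,u_r^2,\qquad|H_ru|^2=1+\big(2l+\lambda^2(k-1)\big)u_r^2 .$$
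Therefore $|H_ru|^2\le\sqrt l+2lu_r^2\le\sqrt l\,\langle H_ru,u\rangle^2$. This is (3) with $\rho=l^{1/4}$. For $r>l$, (3) holds already with $\rho=1$. ∎

To show that the fourth root is the right order, we use lattices whose points are far apart, but to which any point can be rounded with small variance in every direction.

We rely on Siegel's theorem [12]. For $q\ge2$, the lattices of covolume one in $\mathbb R^q$ carry a unique $SL_q(\mathbb R)$-invariant probability measure. Under this measure, $\mathbb E\sum_{v\in\Lambda\setminus0}g(v)=\int g$ for every nonnegative Borel function $g$. By uniqueness, the dual lattice $\Lambda^*$ has the same law as $\Lambda$.

**Lemma 6.** *For $q\ge256$ and $\delta>0$, there is a $\delta$-spaced lattice $\Lambda\subset\mathbb R^q$ such that every $z\in\mathbb R^q$ is the mean of a distribution on $\Lambda$ with covariance $\preceq(3.2\,\delta^2/q)I$.*

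*Proof.* Take a random lattice of covolume one. The ball of radius $\sqrt{q/(2\pi e)}$ about the origin has volume at most one, and lattice vectors come in pairs $\pm v$. So with probability at least $\frac12$ this ball contains no nonzero lattice vector.

Put $\beta=1.15$. The sum
$$\sum_{w\in\Lambda^*\setminus0}(1+|w|^2)\,e^{-\pi\beta|w|^2}$$
has expectation $\beta^{-q/2}(1+q/(2\pi\beta))\le10^{-6}$. It is thus at most $10^{-5}$ with probability at least $0.9$. Fix a lattice with both properties.

By Poisson summation,
$$\Theta(y):=\sum_{v\in\Lambda}e^{-\pi|v-y|^2/\beta}=\beta^{q/2}\sum_{w\in\Lambda^*}e^{-\pi\beta|w|^2}\cos(2\pi\langle w,y\rangle).$$
Hence
$$\nabla^2\log\Theta\preceq\frac{\nabla^2\Theta}{\Theta}\preceq\frac{4\pi^2\cdot10^{-5}}{1-10^{-5}}\,I.$$
The distribution on $\Lambda$ with weights proportional to $e^{-\pi|v-y|^2/\beta}$ therefore has covariance
$$\frac\beta{2\pi}I+\Big(\frac\beta{2\pi}\Big)^2\nabla^2\log\Theta(y)\preceq0.184\,I .$$

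Given $z$, the function $a\mapsto\sum_ve^{-\pi|v|^2/\beta+\langle a,v-z\rangle}$ tends to infinity with $|a|$, since $z$ is interior to the convex hull of finitely many lattice points. At its minimum the gradient vanishes, so the distribution with $y=\beta a/(2\pi)$ has mean $z$.

Finally, dilate $\Lambda$ by $\delta\sqrt{2\pi e/q}$ and use $0.184\cdot2\pi e<3.2$. ∎

**Theorem 5.** *If $1\le k<m$, then $\tau(m,d,k)\ge\frac14(m-k)^{1/4}$.*

*Proof.* Let $q=m-k$. Since $\tau\ge1$, we may assume $q\ge256$. Put
$$\delta=\tfrac14q^{1/4},\qquad\sigma^2=\frac{3.2\,\delta^2}q=\frac1{5\sqrt q}\le\frac1{80},$$
and assume $(A_\delta)$ for contradiction. Steps 1–4 extract, from arbitrary separating heads, linear maps that satisfy (2). Step 5 shows that these maps cannot exist.

Since $\dim P\ge q$, Lemma 6 gives $\delta$-spaced lattices $\Lambda\subset\mathbb R^q$ and $\Lambda'\subset P$. Each has the following property in its own space: for every point $z$ and unit vector $\nu$, some lattice point $v$ satisfies
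$$|\langle v-z,\nu\rangle|\le\tfrac14,\qquad|v-z|\le4\delta. \tag{6}$$
Indeed, by Markov's inequality, each condition fails with probability at most $\frac15$ under the distribution of Lemma 6. We call $\langle v,\nu\rangle$ the *height* of $v$ along $\nu$.

**Step 1: nearly constant weights.** *For every finite $\delta$-spaced $Y\subset P$ and every $\xi>0$, there are $m$ orthogonal heads with nonzero weights that separate $Y$ and satisfy $|f^r(y')-f^r(y)|\le\xi|f^r(y)|$ for all $y,y'\in Y$.*

Choose $R$ with $Y\subset B(0,R)$, and form the finite $\delta$-spaced set
$$Y'=Y\cup\{v\in\Lambda':R+\delta\le|v|\le R+9\delta\}.$$
Let $D$ be its diameter. Apply (6) to the points $z\in P$ with $|z|=R+5\delta$. It shows that, along any direction in $P$, every number in $[-R,R]$ is within $\frac14$ of a height of $Y'$. Any two points of $Y$ are therefore joined by a chain of at most $|Y'|$ points of $Y'$ whose consecutive heights differ by at most $\frac12$.

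Apply Lemma 5 to $Y'$. Fix $r$, write $f=f^r$, and measure heights along $\nu_r$. The vector $\Pi f(x)$ is within $\eta|f(x)|$ of $|\Pi f(x)|\,\nu_r$. For consecutive points $x,y$ of a chain, (1) thus gives
$$|f(x)-f(y)|\le\langle\Pi f(x)-\Pi f(y),x-y\rangle\le\tfrac12|f(x)-f(y)|+\eta D\big(|f(x)|+|f(y)|\big).$$
For small $\eta$, this implies $|f(x)-f(y)|\le\zeta|f(y)|$ with $\zeta=4\eta D/(1-2\eta D)$. The relative change along a whole chain is at most $(1+\zeta)^{|Y'|}-1$. As $Y'$ does not depend on $\eta$, this is at most $\xi$ when $\eta$ is small enough.

**Step 2: a growth bound.** Write $\Lambda_R=\Lambda\cap B(0,R)$ and $R_0=64\delta^2+1$. Let $O:\mathbb R^q\to P$ be a linear isometry, let $R\ge R_0$, and let $T:\Lambda_R\to\mathbb R^d$ satisfy
$$\langle T(x)-T(y),\,O(x-y)\rangle\ge|T(x)-T(y)|\qquad\text{for all }x,y. \tag{7}$$
*Then $\max_{\Lambda_R}|T|\le C(R)\max_{\Lambda_{R_0}}|T|$, where $C(R)$ does not depend on $T$ or $O$.*

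Let $R_0\le\rho\le R$. For a unit vector $\nu$, apply (6) at $z=(\rho-\frac38)\nu$. The resulting point $v$ has height at least $\rho-\frac58$, and $|v|^2\le(\rho-\frac18)^2+16\delta^2\le\rho^2$. So the convex hull of $\Lambda_\rho$ contains $B(0,\rho-\frac58)$.

Every $y\in\Lambda_R$ with $|y|\le\rho+\frac18$ can thus be written as $\sum_i\alpha_ix_i+w$, where the sum is a convex combination of points of $\Lambda_\rho$ and $|w|\le\frac34$. Put $M=\max_{\Lambda_\rho}|T|$ and average (7) over the pairs $(y,x_i)$ with weights $\alpha_i$:
$$|T(y)|-M\le\langle T(y),Ow\rangle+(2\rho+1)M\le\tfrac34|T(y)|+(2\rho+1)M .$$
Hence $|T(y)|\le8(\rho+1)M$. Iterating in steps of $\frac18$ proves the bound.

**Step 3: a linear constraint.** For each integer $N\ge R_0$, take a finite $1/N$-net of the compact set of linear isometries $\mathbb R^q\to P$. Let $Y_N\subset P$ be a finite $\delta$-spaced set that contains a translate of $O'\Lambda_N$ for every $O'$ in this net.

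Apply Step 1 to $Y_N$ with $\xi=1/N$, and scale the heads so that the weights of one class are orthonormal. Along a subsequence, there is an orthonormal frame $e_1,\dots,e_m$ such that the resulting weights satisfy $\max_{Y_N}|f_N^r-e_r|\to0$.

The space $P\cap\operatorname{span}(e_1,\dots,e_m)$ has dimension at least $m-k=q$. Choose an isometry $O$ from $\mathbb R^q$ onto a subspace $V$ of it. Choose $O_N\to O$ from the nets, and points $a_N$ with $a_N+O_N\Lambda_N\subset Y_N$. Define
$$T_r^N(x)=\frac{f_N^r(a_N+O_Nx)-f_N^r(a_N)}{M_N},\qquad x\in\Lambda_N .$$
Here $M_N>0$ is chosen so that $\max_r\max_{\Lambda_{R_0}}|T_r^N|=1$. This is possible because $\Lambda_{R_0}\ne\{0\}$ and, by (1), distinct classes have distinct weights.

By (1), each $T_r^N$ satisfies (7) with $O_N$. Orthogonality of the heads gives, for $r\ne s$,
$$\langle T_r^N(x),\,f_N^s(a_N+O_Nx)\rangle+\langle f_N^r(a_N),\,T_s^N(x)\rangle=0 .$$
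By Step 2, a further subsequence converges pointwise to a nonzero tuple $T=(T_1,\dots,T_m)$ of maps on $\Lambda$. Each $T_r$ vanishes at $0$ and satisfies (7), and
$$\langle T_r(x),e_s\rangle+\langle T_s(x),e_r\rangle=0\qquad(x\in\Lambda,\ r\ne s). \tag{8}$$
From here on we identify $\mathbb R^q$ with $V$ through $O$.

**Step 4: linear maps.** Let $\mathcal C$ be the set of all tuples on $\Lambda$ that vanish at $0$ and satisfy (7) and (8). It is a nonzero convex cone, closed under pointwise limits. By (7), the linear functional
$$\psi(T)=\sum_r\sum_{x\in\Lambda_{R_0}}\langle T_r(x),x\rangle$$
is at least $\sum_r\sum_{x\in\Lambda_{R_0}}|T_r(x)|$ on $\mathcal C$. Step 2 then shows that $\psi>0$ on $\mathcal C\setminus\{0\}$, and that $\mathcal C\cap\{\psi=1\}$ is compact in the product topology.

For $v\in\Lambda$, define $(U_vT)(x)=T(x+v)-T(v)$. These continuous linear operators satisfy $U_vU_w=U_{v+w}$ and preserve $\mathcal C\setminus\{0\}$.

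The Schauder–Tychonoff theorem [13] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Applied to $T\mapsto U_vT/\psi(U_vT)$, it gives an eigenvector of $U_v$ in $\mathcal C$. The part of $\mathcal C$ in that eigenspace is again a nonzero closed convex cone that all the $U_w$ preserve. Repeating the argument over a basis of $\Lambda$ gives a nonzero $T\in\mathcal C$ and scalars $\chi(v)$ with $U_vT=\chi(v)T$ for all $v$. Thus
$$T(v)+\chi(v)T(x)=T(x+v)=T(x)+\chi(x)T(v). \tag{9}$$

Suppose that $\chi(v)\ne1$ for some $v$. By (9), each $T_r$ then takes its values in a line, say $\mathbb Rw$ with $|w|=1$. By (7), $T_r(x)=T_r(y)$ whenever $|\langle w,x-y\rangle|<1$. Choose a unit vector $\nu\in V$ of which the projection of $w$ onto $V$ is a multiple. By (6), any two lattice points are joined by a chain whose consecutive heights along $\nu$ differ by at most $\frac34$. So every $T_r$ is constant, and $T=0$, which is false.

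Therefore $\chi\equiv1$ and $T$ is additive. It extends to linear maps $H_r:V\to\mathbb R^d$, not all zero, that satisfy (2) on $V$ and
$$\langle H_rv,v\rangle\ge|H_rv|\qquad(v\in\Lambda). \tag{10}$$

**Step 5: two incompatible bounds.** By (10), homogeneity and continuity, the quadratic form $\langle H_ru,u\rangle$ is nonnegative on $V$. Let $t_r$ be its trace.

Let $z\in V$ have $|z|=\frac12$, and let $v$ be the random lattice point with mean $z$ from Lemma 6. Then
$$|H_rz|\le\mathbb E|H_rv|\le\mathbb E\langle H_rv,v\rangle\le\langle H_rz,z\rangle+\sigma^2t_r\le\tfrac12|H_rz|+\sigma^2t_r .$$
So the operator norm satisfies
$$\|H_r\|\le4\sigma^2t_r . \tag{11}$$

For a bound in the other direction, let $p_s$ be the projection of $e_s$ onto $V$. Since $V\subset\operatorname{span}(e_1,\dots,e_m)$,
$$\sum_s|p_s|^2=q,\qquad\sum_s\langle H_rp_s,e_s\rangle=t_r .$$
Put $u=p_s$ in (2) and sum over $s\ne r$. This gives
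$$t_r=2\langle H_rp_r,e_r\rangle-\Big\langle\sum_sH_sp_s,\ e_r\Big\rangle .$$
Let $K^2=\sum_r\|H_r\|^2$, so that $K>0$. The Cauchy–Schwarz inequality gives $|\sum_sH_sp_s|\le K\sqrt q$. By Bessel's inequality, $(\sum_rt_r^2)^{1/2}\le(2+\sqrt q)K$. Together with (11), this yields
$$K\le4\sigma^2(2+\sqrt q)K=\frac45\Big(1+\frac2{\sqrt q}\Big)K\le0.9\,K,$$
a contradiction. ∎

### 5.2. Gaussian classes

Fix distinct means $\mu_1,\dots,\mu_c$, with $c\ge2$, and a positive definite matrix $\Sigma$. Let the classes be equally likely and distributed as $N(\mu_j,S_w)$, where $S_w=\varepsilon^2\Sigma$. This is the Joint Bayesian model conditioned on the means. Let
$$\gamma=\tfrac14\min_{j\ne j'}(\mu_j-\mu_{j'})^\top S_w^{-1}(\mu_j-\mu_{j'})$$
be the Fisher ratio of the closest pair of classes. Let $J_m$ be the infimum of the expected multiverse loss over $m$ heads that are $S_w$-orthogonal. Let $J_1$ be the infimum of the ordinary expected cross entropy.

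**Theorem 6.** *Let $k$ be the number of zeros in the Fisher spectrum. There is a number $\rho\in[1,\tau(m,d,k)]$, independent of $\varepsilon$, such that as $\varepsilon\to0$,*
$$\log J_1=-(1+o(1))\frac\gamma2,\qquad\log J_m=-(1+o(1))\frac\gamma{2\rho^2}.$$
*For given $m,d,k$ and $\Sigma$, the supremum of $\rho$ over all such finite sets of means is $\tau(m,d,k)$.*

*Proof.* After whitening and translating, we may assume that $\Sigma=I$ and that the means affinely span $P$. Let $\delta_0$ be their minimum distance, so that $\gamma=\delta_0^2/(4\varepsilon^2)$. Let $R_*$ be the supremum of the radii $R$ for which $m$ orthogonal heads are all strictly correct on the balls $B(\mu_j,R)$. Define $\rho=\delta_0/(2R_*)$.

By scaling, $1\le\rho\le\tau$. For any $\delta<\tau$, some $\delta$-spaced set in $P$ is not $m$-separable. This remains true after we add distant points to make it span $P$ affinely. Such a set has $R_*\le\frac12$, and hence $\rho\ge\delta$. This proves the claim about the supremum.

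It remains to show that $\varepsilon^2\log J_m\to-R_*^2/2$.

Let $R>R_*$. For any orthogonal heads, some head gives a wrong class at least the logit of class $j$ at a point of $B(\mu_j,R)$, for some $j$. The same then holds on a half-space containing that point, where the loss of a sample of class $j$ is at least $\log2$. Writing $\Phi$ for the standard normal distribution function, we get
$$J_m\ge\frac{\log2}c\,\Phi(-R/\varepsilon)=\exp\Big(-\frac{R^2+o(1)}{2\varepsilon^2}\Big).$$

Let $0<R<R_*$. Fix orthogonal heads that are correct on the balls $B(\mu_j,R)$. By compactness, their logit gaps there are at least some $g>0$. Multiply the heads by $\varepsilon^{-3}$. A sample $z$ of class $j$ has loss at most $mc\,e^{-g/\varepsilon^3}$ inside $B(\mu_j,R)$, and loss $O(\varepsilon^{-3}(1+|z-\mu_j|))$ outside it. Integrating the Gaussian tail in the fixed dimension $d$ gives
$$J_m\le\exp\Big(-\frac{R^2-o(1)}{2\varepsilon^2}\Big).$$

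Now let $R\to R_*$ in both bounds. For one head the same argument applies, with $R_*=\delta_0/2$. ∎

To match the loss exponent of a single head, the noise variance must therefore be divided by $\rho^2$, which multiplies every Fisher ratio by $\rho^2$. Tab. 2 lists the worst-case factors.

| Zeros in the Fisher spectrum | Threshold $\tau$ | Supremum of $\rho^2$ |
|---|---|---|
| $k=0$ | $\sqrt m$ | $m$ |
| $1\le k<m$ | between $\frac14(m-k)^{1/4}$ and $(m-k+1)^{1/4}$ | between $\frac1{16}\sqrt{m-k}$ and $\sqrt{m-k+1}$ |
| $m\le k<d$ | $1$ | $1$ |

*Table 2. The worst-case requirements of $m$ orthogonal heads, for $2\le m\le d$.*

## 6. Conclusions

Orthogonality alone, with no bound on the weights, can force spherical classes to be $\sqrt m$ times farther apart than a single classifier requires, and it cannot force more. With $1\le k<m$ directions of pure noise, the factor is of order $(m-k)^{1/4}$.

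These are worst-case statements about a fixed representation. They do not determine which arrangement of means a trained network selects, or how well it transfers. Two questions remain open: the exact constant for $1\le k<m$, and the threshold for a given number of classes, for which Thm. 2 gives only an upper bound.

## References

[1] J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

[3] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.

[4] D. Chen, X. Cao, L. Wang, F. Wen, and J. Sun. Bayesian face revisited: A joint formulation. In *ECCV*, 2012.

[5] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris*, 250, 1960.

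[6] S. Chung, D. D. Lee, and H. Sompolinsky. Linear readout of object manifolds. *Physical Review E*, 93, 2016.

[7] L. V. Kovalev. Quasiconformal geometry of monotone mappings. *Journal of the London Mathematical Society*, 75, 2007.

[8] E. Littwin and L. Wolf. The multiverse loss for robust transfer learning. In *CVPR*, 2016. arXiv:1511.09033.

[9] E. Littwin and L. Wolf. Complexity of multiverse networks and their multilayer generalization. In *ICPR*, 2016.

[10] I. Malkiel and L. Wolf. MML: Maximal multiverse learning for robust fine-tuning of language models. arXiv:1911.06182, 2019.

[11] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

[12] C. L. Siegel. A mean value theorem in geometry of numbers. *Annals of Mathematics*, 46, 1945.

[13] A. Tychonoff. Ein Fixpunktsatz. *Mathematische Annalen*, 111, 1935.
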